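\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lmax}{\lambda^{\max}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\mean}[1]{\langle #1 \rangle}

\title{\LARGE \bf
On Convergence to a Socially Acceptable Competitive Equilibrium \\ in Energy Markets
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper revisits the decentralized controller of Shomalzadeh and Monshizadeh, which is meant to steer price-taking agents with strictly concave linear-quadratic utilities to a Socially acceptable Competitive Equilibrium (SCE). Their main theorem asserts global asymptotic stability for all market data. As stated, it is false: a market with two agents can have periodic orbits. We give a short, elementary proof of the theorem for exactly those markets in which it holds. It fails if and only if two agents have utility curvature $\sqrt2$, or all agents have the same curvature and its value lies in an explicit set of at most two numbers. The same proof shows that one added damping term, which needs no new state or message, gives global asymptotic stability for all data.
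\end{abstract}

\section{Introduction} \label{sec:intro}
The Competitive Equilibrium (CE) of an energy market balances supply and demand efficiently \cite{mas}, but its price can be too high for the community that the market serves. One response is to shape the utility functions of the agents so that the equilibrium price respects a cap \cite{chen}. Shomalzadeh and Monshizadeh \cite{sm} do this by feedback. Their agents have linear-quadratic utilities and follow primal-dual gradient dynamics \cite{arrow}, while a decentralized controller searches for the smallest change of utilities that yields a Socially acceptable Competitive Equilibrium (SCE).

The main result of that work, \cite[Theorem~1]{sm}, states that the closed loop is globally asymptotically stable for all market data. The proof bounds the derivative of the squared distance to the equilibrium and then appeals to an invariance principle for discontinuous systems \cite{cmc}. It asserts, without verification, that the equilibrium is the only trajectory on which the bound vanishes. This assertion can fail, and the theorem fails with it; Section~\ref{sec:cs} gives an explicit counterexample. The original statement therefore has no proof at its full strength. We know of no earlier correction.

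The closed loop is a saddle flow without strict convexity, and such flows are known to be capable of oscillation. Holding and Lestas \cite{hl1,hl2} show that their limiting solutions obey linear equations. Hauswirth \emph{et al.} \cite{hauswirth} obtain a related description under strict complementary slackness. Augmentation and phase lead are established remedies \cite{hauswirth,stegink,yamashita}. These general results leave one to determine whether a particular system actually oscillates.

In this paper, we determine this for the system of \cite{sm}. We prove that the equilibrium is globally asymptotically stable if and only if the market avoids two explicit resonance conditions. In particular, it suffices that the utility curvatures are not all equal and that at most one of them is $\sqrt2$. We also prove the full conclusion of \cite[Theorem~1]{sm}, for all data, for a controller with one extra damping term.

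One argument gives both results. Solutions never move apart, so each of them approaches a solution at constant distance from the equilibrium. That solution is a finite sum of sinusoids, and each sinusoid satisfies three linear equations that can be solved by hand. The KKT analysis, the linear complementarity theorem and the invariance principle used in \cite{sm} are not needed. Beyond calculus and linear algebra, we use only the existence of solutions. The quadratic Lyapunov function is taken from \cite{sm}, and the passage to a limiting solution is the classical one for contraction semigroups \cite{ds}, also used in \cite{hl1,hl2}. The damping term is a standard augmentation. Our contribution is the exact condition and its direct derivation.

Section~\ref{sec:psf} recalls the market and the controller. Section~\ref{sec:mr} states and proves the theorem, Section~\ref{sec:cs} applies it to two markets, and Section~\ref{sec:con} concludes. Three short lemmas are proved in the Appendix.

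\noindent \textit{Notation:}
The symbols $\one$, $I$, $\norm{\cdot}$ and $\mathrm j$ stand for the all-ones vector, the identity matrix, the Euclidean norm and the imaginary unit, and $\col(\cdot)$ stacks its arguments. We put $[x]_y^+:=x$ for $y>0$ and $[x]_0^+:=\max\{0,x\}$. A \emph{trigonometric polynomial} is a real-valued or real vector-valued finite sum $f(t)=\sum_k b_k e^{\mathrm j\omega_k t}$ with distinct real frequencies $\omega_k$. Its \emph{mean} $\mean{f}:=\lim_{T\to\infty}\frac1T\int_0^T f$ is its constant term, so $\mean{\dot f}=0$. If such an $f$ is scalar, nonnegative on $[0,\infty)$ and of zero mean, then $f\equiv0$, because $\sum_k|b_k|^2=\mean{f^2}\le\mean{f}\sup f$.

\section{Problem Statement and Formulation} \label{sec:psf}
\subsection{Market model}
The model is that of \cite{sm}. There are $N\ge1$ agents. Agent $i$ generates $a_i$, consumes $x_i$, and has the utility
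\[
 -\tfrac12 q_ix_i^2-(c_{0i}+u_i)x_i ,
\]
where $q_i>0$ is the curvature and $u_i$ is an adjustment set by a controller. We collect these quantities in vectors $a,x,c_0,u$ and in $Q:=\diag(q_1,\dots,q_N)$. The sign conditions $a\ge0$ and $c_0\le0$ of \cite{sm} will not be needed.

For a given $u$, a demand $x$ and a price $\lambda$ form a CE when every agent maximizes its payoff at that price and the market clears:
\begin{equation} \label{eq:ce}
 Qx+c_0+u+\one\lambda=0,\qquad \one^\top x=\one^\top a .
\end{equation}
With $\sigma_k:=\one^\top Q^{-k}\one$, the CE price for $u=0$ is
\[
 \lambda^0:=-\one^\top(Q^{-1}c_0+a)/\sigma_1 .
\]

\subsection{Decentralized CE seeking}
The agents update $x$ and local prices $\rho$, and the market operator updates $\epsilon$ and $\lambda$, according to
\begin{equation} \label{dyn:pd}
\begin{aligned}
 \dot x&=-Qx-c_0-\rho-u, &\qquad \dot\rho&=x-a-\epsilon,\\
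 \dot\epsilon&=\rho-\one\lambda, & \dot\lambda&=\one^\top\epsilon .
\end{aligned}
\end{equation}

\subsection{A fair CE}
\begin{definition}[SCE, \cite{sm}]
Given a cap $\lmax$, a CE is an SCE if $\lambda\le\lmax$. The \emph{optimal} SCE $(x^*,\lambda^*,u^*)$ minimizes $\frac12\norm{u}^2$ subject to \eqref{eq:ce} and $\lambda\le\lmax$.
\end{definition}

For a gain $\kappa\ge0$, consider the controller
\begin{equation} \label{dyn:cont}
\begin{aligned}
 \dot u&=-Q^{-1}u-Qp-x-Q^{-1}(c_0+\lmax\one),\\
 \dot\pi&=Qu-\one\nu,\qquad p:=\pi+\kappa(Qu-\one\nu),\\
 \dot\nu&=\one^\top p+\mu,\\
 \dot\mu&=[-\nu]_\mu^+ .
\end{aligned}
\end{equation}
For $\kappa=0$ we have $p=\pi$, and \eqref{dyn:cont} is exactly the controller of \cite{sm}. For $\kappa>0$, agent $i$ computes $p_i$ from its own data and the broadcast signal $\nu$, and reports $p_i$ to the operator in place of $\pi_i$. The operator still needs neither $Q$ nor $c_0$.

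The closed-loop state $z:=\col(x,\rho,\epsilon,\lambda,u,\pi,\nu,\mu)$ lives in the half-space $\mathcal Z:=\{z\mid\mu\ge0\}$, and stability is understood relative to $\mathcal Z$. Solutions are locally absolutely continuous and satisfy the equations almost everywhere. A Lipschitz vector field projected on a closed convex polyhedron has a unique solution on $[0,\infty)$ from each point of the polyhedron; see \cite[Theorem~2.5]{nz} or \cite[Proposition~2.2]{cmc}. This applies here, since \eqref{dyn:pd}, \eqref{dyn:cont} is an affine vector field projected on $\mathcal Z$.

\begin{problem} \label{pr:main}
Find all market data and gains $\kappa\ge0$ for which the closed loop \eqref{dyn:pd}, \eqref{dyn:cont} has a globally asymptotically stable equilibrium with $(x,\lambda,u)=(x^*,\lambda^*,u^*)$.
\end{problem}

\section{Main Results} \label{sec:mr}
We begin by writing down the optimal SCE and the equilibrium that corresponds to it.

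\begin{lemma} \label{lem:eq}
Put $\lambda^*:=\min\{\lambda^0,\lmax\}$ and
\[
 \bar\nu:=\frac{\sigma_1}{\sigma_2}(\lambda^0-\lambda^*),\qquad
 \bar\mu:=\sigma_2(\lmax-\lambda^*).
\]
The optimal SCE is unique. Its price is $\lambda^*$, and
\[
 u^*=Q^{-1}\one\bar\nu,\qquad x^*=-Q^{-1}(c_0+u^*+\one\lambda^*).
\]
With $\bar\pi:=(\lambda^*-\lmax)Q^{-2}\one$, the point
\[
 \bar z:=\col(x^*,\one\lambda^*,x^*-a,\lambda^*,u^*,\bar\pi,\bar\nu,\bar\mu)
\]
is an equilibrium of the closed loop for every $\kappa\ge0$.
\end{lemma}

\subsection{Dissipation and resonance}
Let $\tilde z$ be the difference of two solutions, and put
\[
 w:=Q\tilde x+\tilde u,\qquad v:=Q\tilde u-\one\tilde\nu .
\]
All equations other than the one for $\mu$ are affine, so
\begin{subequations} \label{dyn:err}
\begin{align}
 \dot{\tilde x}&=-w-\tilde\rho,\qquad \dot{\tilde\rho}=\tilde x-\tilde\epsilon, \label{dyn:err_a}\\
 \dot{\tilde\epsilon}&=\tilde\rho-\one\tilde\lambda,\qquad\ \dot{\tilde\lambda}=\one^\top\tilde\epsilon, \label{dyn:err_b}\\
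 \dot{\tilde u}&=-Q^{-1}w-Q(\tilde\pi+\kappa v), \label{dyn:err_c}\\
 \dot{\tilde\pi}&=v,\qquad \dot{\tilde\nu}=\one^\top(\tilde\pi+\kappa v)+\tilde\mu . \label{dyn:err_d}
\end{align}
\end{subequations}

\begin{lemma} \label{lem:diss}
For any two solutions and almost every $t$,
\begin{equation} \label{eq:diss}
 \frac{d}{dt}\,\frac12\norm{\tilde z}^2\le-w^\top Q^{-1}w-\kappa\norm{v}^2 .
\end{equation}
\end{lemma}

Next we describe the exceptional markets. Set $\delta:=1$ if $\lambda^0<\lmax$, and $\delta:=0$ otherwise.

\begin{definition}[Resonance] \label{def:res}
The market is \emph{resonant} if at least one of the following holds.
\begin{itemize}
 \item[(R1)] At least two agents have $q_i=\sqrt2$.
 \item[(R2)] $\lambda^0\ne\lmax$, and for some root $s$ of the quadratic equation $s(s-2)=N(s-1)$,
 \[
  q_1^2=\dots=q_N^2=\frac{s}{(s-1)^{1+\delta}} .
 \]
\end{itemize}
\end{definition}

The roots in (R2) are $\frac12(N+2\pm\sqrt{N^2+4})$, one in $(0,1)$ and one above $2$. Thus (R2) singles out one common curvature when $\lambda^0>\lmax$, and at most two when $\lambda^0<\lmax$. These conditions arise from the following linear equations.

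\begin{lemma} \label{lem:res}
The system
\begin{subequations} \label{eq:amp}
\begin{align}
 s(s-2)\xi&=(s-1)\one\one^\top\xi, \label{eq:amp_a}\\
 (sI-Q^2)\xi&=\one\eta, \label{eq:amp_b}\\
 (s-\delta)\eta&=s\one^\top\xi, \label{eq:amp_c}\\
 \eta&=0\quad\text{if }\lambda^0=\lmax \label{eq:amp_d}
\end{align}
\end{subequations}
has a solution with $s>0$, $\xi\in\mathbb C^N\setminus\{0\}$ and $\eta\in\mathbb C$ if and only if the market is resonant. In that case, it has one with $\xi$ and $\eta$ real.
\end{lemma}

\subsection{Closed-loop convergence}
We can now solve Problem~\ref{pr:main}.

\begin{theorem} \label{the:main}
Let $q_1,\dots,q_N>0$ and $\kappa\ge0$. The point $\bar z$ is the only equilibrium of \eqref{dyn:pd}, \eqref{dyn:cont}, and it is stable. Moreover:
\begin{itemize}
 \item[(a)] If $\kappa>0$, or if the market is not resonant, then $\bar z$ is globally asymptotically stable. In particular, $(x(t),\lambda(t),u(t))\to(x^*,\lambda^*,u^*)$ along every solution.
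 \item[(b)] If $\kappa=0$ and the market is resonant, then every neighborhood of $\bar z$ contains a periodic orbit along which neither $x$ nor $u$ converges.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: A limiting solution.}
Let $z$ be a solution. By Lemma~\ref{lem:diss}, $\norm{z(t)-\bar z}$ is nonincreasing. This proves stability. Call its limit $d$. Choose $t_n\to\infty$ such that $z(t_n)$ converges, and let $\zeta$ be the solution that starts at the limit. By Lemma~\ref{lem:diss} again,
\begin{equation} \label{eq:shadow}
 \sup_{t\ge0}\norm{z(t_n+t)-\zeta(t)}\le\norm{z(t_n)-\zeta(0)}\to0 .
\end{equation}
Hence $\norm{\zeta(t)-\bar z}=d$ for all $t$. From now on, $\tilde z:=\zeta-\bar z$, and $\mu,\nu$ denote components of $\zeta$. Inequality \eqref{eq:diss} and continuity give $w\equiv0$ and $\kappa v\equiv0$.

\emph{Step 2: It is a sum of sinusoids.}
With $w=0$, equations \eqref{dyn:err_a}--\eqref{dyn:err_b} form a linear system with a skew-symmetric matrix. So $\tilde x$ is a trigonometric polynomial. The other components follow from $\tilde x$ by \eqref{dyn:err}:
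\begin{equation} \label{eq:param}
\begin{aligned}
 \tilde u&=-Q\tilde x, & \tilde\pi&=-\tilde\rho=\dot{\tilde x},\\
 \tilde\epsilon&=\tilde x+\ddot{\tilde x}, & \one\tilde\lambda&=-\dot{\tilde x}-\dot{\tilde\epsilon},\\
 \one\tilde\nu&=-Q^2\tilde x-\ddot{\tilde x},\quad & \tilde\mu&=\dot{\tilde\nu}-\one^\top\dot{\tilde x}.
\end{aligned}
\end{equation}
Taking means, we find $Q^2\mean{\tilde x}=-\one\mean{\tilde\nu}$ and $\one^\top\mean{\tilde x}=\one^\top\mean{\tilde\epsilon}=\mean{\dot{\tilde\lambda}}=0$. Thus $\mean{\tilde x}^\top Q^2\mean{\tilde x}=0$, so $\mean{\tilde x}=0$, and \eqref{eq:param} gives
\begin{equation} \label{eq:mean}
 \mean{\tilde z}=0 .
\end{equation}
If $z$ is an equilibrium, then $\zeta=z$ is constant, and \eqref{eq:mean} forces $z=\bar z$. This proves uniqueness.

For (a) we need $d=0$, and by \eqref{eq:param} it is enough to show that $\tilde x\equiv0$. If $\kappa>0$, then $\ddot{\tilde x}=\dot{\tilde\pi}=v=0$, so the trigonometric polynomial $\tilde x$ equals its mean, which is zero. It remains to treat $\kappa=0$.

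\emph{Step 3: The projection disappears.}
We claim that
\begin{equation} \label{eq:lin}
 \dot{\tilde\mu}=-\delta\tilde\nu,\qquad\text{and}\quad \tilde\nu\equiv0\ \text{ if }\lambda^0=\lmax .
\end{equation}
If $\delta=1$, then $\bar\nu=0$ and $\mean{\mu}=\bar\mu>0$. So $\mu>0$ on some interval. The identity $\dot{\tilde\mu}=-\tilde\nu$ holds there, and hence everywhere by analyticity. If $\delta=0$, then $\mean{\mu}=\bar\mu=0$ and $\mu\ge0$, so $\mu\equiv0$. The equation for $\mu$ then gives $\nu\ge0$. If also $\lambda^0=\lmax$, then $\mean{\nu}=\bar\nu=0$, so $\nu\equiv0$. This proves \eqref{eq:lin}.

\emph{Step 4: A sinusoid requires resonance.}
Suppose that $\tilde x$ contains a term $\xi e^{\mathrm j\omega t}$ with $\xi\ne0$. By \eqref{eq:mean}, $s:=\omega^2>0$. Let $\eta$ be the coefficient of $e^{\mathrm j\omega t}$ in $\tilde\nu$. The coefficient in $\tilde\epsilon$ is $(1-s)\xi$. From \eqref{dyn:err_b}, \eqref{eq:param} and \eqref{eq:lin},
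\begin{gather*}
 \ddot{\tilde\epsilon}+\ddot{\tilde x}=-\one\one^\top\tilde\epsilon,\qquad
 \ddot{\tilde x}+Q^2\tilde x=-\one\tilde\nu,\\
 \ddot{\tilde\nu}+\delta\tilde\nu=\one^\top\ddot{\tilde x}.
\end{gather*}
Comparing coefficients of $e^{\mathrm j\omega t}$ gives \eqref{eq:amp_a}--\eqref{eq:amp_c}, and \eqref{eq:lin} gives \eqref{eq:amp_d}. By Lemma~\ref{lem:res}, the market is resonant. This completes the proof of (a).

\emph{Step 5: Resonance produces a sinusoid.}
For (b), take a real solution of \eqref{eq:amp} with $\xi\ne0$, and let $\omega:=\sqrt s$. For $\theta>0$, put $C:=\theta\cos\omega t$ and $S:=\theta\omega^{-1}\sin\omega t$, so that $\dot C=-sS$ and $\dot S=C$. Define
\begin{gather*}
 \tilde x=\xi C,\qquad \tilde u=-Q\xi C,\qquad \tilde\rho=-\tilde\pi=s\xi S,\\
 \tilde\epsilon=(1-s)\xi C,\qquad \tilde\lambda=(1-s)\one^\top\xi\, S,\\
 \tilde\nu=\eta C,\qquad \tilde\mu=-\delta\eta S .
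\end{gather*}
In \eqref{dyn:err}, the equations for $\tilde\epsilon$, $\tilde\pi$ and $\tilde\nu$ reduce to \eqref{eq:amp_a}, \eqref{eq:amp_b} and \eqref{eq:amp_c}, respectively, and the other four hold identically. Now consider the equation for $\mu$ along $\bar z+\tilde z$, with $\theta$ small. If $\delta=1$, then $\mu>0$ and $\dot\mu=-\tilde\nu=-\nu$. If $\delta=0$, then $\mu\equiv0$, and $\nu\ge0$ because $\bar\nu>0$ or $\eta=0$. The equation holds in both cases. So $\bar z+\tilde z$ is a periodic solution for all small $\theta$, with $x$ and $u$ nonconstant.
\end{proof}

\begin{remark}
Part of the conclusion of \cite{sm} survives resonance. By \eqref{eq:shadow} and \eqref{eq:mean}, the time average $\frac1T\int_0^Tz$ of every solution tends to $\bar z$, for all data and all $\kappa\ge0$. This is an instance of the ergodic behavior of contraction semigroups \cite{gp}. On the other hand, the failure in (b) is not confined to a thin set of initial states. A periodic orbit stays at a constant distance $d>0$ from $\bar z$. By Lemma~\ref{lem:diss}, no solution that starts within $d/2$ of that orbit converges to $\bar z$.
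\end{remark}

\section{Case Study} \label{sec:cs}
We first take the four agents of \cite[Section~IV]{sm}, whose curvatures are $1$, $1.5$, $10$ and $20$. Neither (R1) nor (R2) holds. Theorem~\ref{the:main}(a) therefore proves the convergence observed numerically there, from every initial state and for every $a$, $c_0$ and $\lmax$.

Next we give a counterexample to \cite[Theorem~1]{sm} that can be checked without the preceding section. Let $\kappa=0$, $N=2$, and
\[
 Q=\sqrt2\,I,\quad c_0=-3\sqrt2\,\one,\quad a=\one,\quad \lmax=\sqrt2 .
\]
These data meet all the assumptions of \cite{sm}. The uncontrolled price $\lambda^0=2\sqrt2$ exceeds the cap, and the optimal SCE is $(x^*,\lambda^*,u^*)=(\one,\sqrt2,\sqrt2\,\one)$. For any $\theta\ne0$, put $h:=\col(\theta,-\theta)$ and $\tau:=\sqrt2\,t$. Substitution in \eqref{dyn:pd} and \eqref{dyn:cont} shows that
\begin{align*}
 x&=\one+h\cos\tau, & u&=\sqrt2\,(\one-h\cos\tau),\\
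 \rho&=\sqrt2\,(\one+h\sin\tau), & \pi&=-\sqrt2\,h\sin\tau,\\
 \epsilon&=-h\cos\tau, & (\lambda,\nu,\mu)&=(\sqrt2,2,0)
\end{align*}
is a solution. The price sits at the cap and the market clears at every instant, yet the two agents pass energy back and forth forever. With any $\kappa>0$, the same market converges to its optimal SCE by Theorem~\ref{the:main}(a).

\section{Conclusions} \label{sec:con}
For strictly concave linear-quadratic utilities, the controller of \cite{sm} makes the optimal SCE globally asymptotically stable exactly when the market is not resonant. Adding the damping term removes this restriction and keeps the equilibrium and the communication pattern. Both facts follow from one dissipation inequality and a comparison of sinusoids.

The particular resonant curvatures reflect the unit time constants in \eqref{dyn:pd} and \eqref{dyn:cont}. Agent-dependent time constants, and convergence rates near resonance, are natural subjects for further study.

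\section*{APPENDIX: Proof of Lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:eq}]
Eliminating $x$ from \eqref{eq:ce} leaves the single equation
\[
 (Q^{-1}\one)^\top u=\sigma_1(\lambda^0-\lambda).
\]
For fixed $\lambda$, its unique shortest solution is $u=\frac{\sigma_1}{\sigma_2}(\lambda^0-\lambda)Q^{-1}\one$. The norm of this vector is a positive multiple of $|\lambda^0-\lambda|$, whose unique minimizer over $\lambda\le\lmax$ is $\lambda^*$. This gives the optimal SCE.

At $\bar z$, the right-hand sides of \eqref{dyn:pd} vanish by \eqref{eq:ce}. Since $Qu^*=\one\bar\nu$, we have $\dot\pi=0$ and $p=\bar\pi$. Then $\dot u=Q^{-1}\one(\lambda^*-\lmax)-Q\bar\pi=0$ and $\dot\nu=\one^\top\bar\pi+\bar\mu=0$. Finally, $\dot\mu=0$ because $\bar\nu,\bar\mu\ge0$ and $\bar\nu\bar\mu=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:diss}]
Along any solution, $\dot\mu=-\nu+r$ with $r\ge0$ and $\mu r=0$. For two solutions with pairs $(\mu,r)$ and $(\mu',r')$, it follows that $\tilde\mu\tilde r=-\mu r'-\mu'r\le0$. Now form $\tilde z^\top\dot{\tilde z}$ from \eqref{dyn:err} and $\dot{\tilde\mu}=-\tilde\nu+\tilde r$. The skew-symmetric terms cancel, which leaves
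\[
 \tilde z^\top\dot{\tilde z}=-(\tilde x+Q^{-1}\tilde u)^\top w-\kappa(Q\tilde u-\one\tilde\nu)^\top v+\tilde\mu\tilde r .
\]
The two brackets are $Q^{-1}w$ and $v$, so \eqref{eq:diss} follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:res}]
Consider a solution with $s>0$ and $\xi\neq0$.

Suppose that $\one^\top\xi=0$. Then \eqref{eq:amp_a} gives $s=2$, \eqref{eq:amp_c} gives $\eta=0$, and \eqref{eq:amp_b} becomes $(2-q_i^2)\xi_i=0$ for all $i$. A nonzero vector with zero sum has at least two nonzero entries, so (R1) holds. Conversely, if $q_i=q_k=\sqrt2$ with $i\ne k$, then $s=2$, $\eta=0$ and the difference $\xi$ of the $i$th and $k$th unit vectors solve \eqref{eq:amp}.

Suppose that $\one^\top\xi\ne0$. Then \eqref{eq:amp_c} gives $\eta\ne0$, so $\lambda^0\ne\lmax$. By \eqref{eq:amp_a}, $s\ne2$ and $\xi$ is a multiple of $\one$. Scale $(\xi,\eta)$ so that $\xi=\one$. Equations \eqref{eq:amp_a}--\eqref{eq:amp_c} then read
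\[
 s(s-2)=N(s-1),\quad q_i^2=s-\eta,\quad (s-\delta)\eta=sN .
\]
Given the first of these, $s\ne1$, and the third is equivalent to
\[
 s-\eta=s-\frac{s^2(s-2)}{(s-1)(s-\delta)}=\frac{s}{(s-1)^{1+\delta}},
\]
where the last equality holds for both $\delta=0$ and $\delta=1$. So (R2) holds. Conversely, under (R2), the same computation shows that the root $s>0$, together with $\xi=\one$ and $\eta=s-q_1^2$, solves \eqref{eq:amp}.
\end{proof}

\end{document}
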